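\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gO}{\nabla_{\Omega}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Flag}{\texttt{Flag}}

\begin{document}

\title{\textbf{A short complexity proof, with a necessary correction, for active-set Newton-MR methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the active-set Newton-MR method with cubic regularization of Birgin, Grapiglia, and Marcondes. Their main theorem asserts that the method finds an $\epsilon$-approximate stationary point of a bound-constrained problem in $n$ variables within $\bigO(n\epsilon^{-3/2})$ iterations. We show that the theorem is false as stated, because one kind of Newton step can decrease the objective too little. We then give a short, self-contained proof that the asserted bound, with its leading term halved, holds for the number of all the other iterations. It holds for the total number of iterations once a single comparison is added to the method, which requires no new parameter or evaluation. The bound of $\bigO(n|\log_2(\epsilon)|\epsilon^{-3/2})$ oracle calls then follows. The proof consists of a pigeonhole argument and two Taylor estimates. The same counting gives the $\bigO(n\epsilon^{-2})$ bound for the variant based on spectral projected gradients, which needs no modification.

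\medskip
\noindent\textbf{Keywords:} Bound constraints, active-set methods, MINRES, worst-case complexity.
\end{abstract}

\section{Introduction}\label{sec1}

Minimization over a box arises directly in applications, and also as the subproblem of augmented Lagrangian methods. Active-set methods such as Gencan~\cite{gencan} solve it by taking Newton-type steps inside a face of the box, and by using a different step when the face should be abandoned. Birgin and Mart\'inez~\cite{BM} showed that this strategy is compatible with the $\epsilon^{-3/2}$ complexity of cubic regularization~\cite{NP,BGMST}. Liu and Roosta~\cite{LR} studied Newton-MR, in which the directions come from MINRES~\cite{PS}, and Smee and Roosta~\cite{SR} adapted it to nonnegativity constraints.

Birgin, Grapiglia, and Marcondes~\cite{BGM} combined these two lines of work. Their main result \cite[Thm.~2.15]{BGM} states that the number of iterations of their Algorithm~4 satisfies
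\begin{equation}\label{eq:printed}
T(\epsilon)\le (n+1)+2(n+1)\,\Delta\,\kappa_2^{-1}\epsilon^{-3/2},
\qquad \Delta=f(x^0)-f_{\mathrm{low}},
\end{equation}
with an explicit constant $\kappa_2$. Our aim is a simpler proof. However, the statement cannot be proved as printed: it fails on a convex quadratic in two variables, and the order $n\epsilon^{-3/2}$ fails as well. The error is that Lemma~2.7 of~\cite{BGM} is established for stepsizes at most one, while Lemmas~2.12 and~2.13 apply it to larger stepsizes. A related difficulty with positive-curvature steps was pointed out by Rahbarnia, Monnet, and Orban~\cite{RMO}, who analyze a different, unconstrained method and dispute the bound in~\cite{LR}.

We call the offending iterations \emph{short}, and prove that the unmodified method performs at most $(n+1)(1+\Delta\kappa^{-1}\epsilon^{-3/2})$ other iterations. If each short iteration is followed by a cubic step, then this number bounds $T(\epsilon)$ itself. Such a safeguard makes the pseudocode obey the switching rule that~\cite{BGM} describes in words. Our $\kappa$ equals $\kappa_2$ unless the initial regularization parameter is large, and in that case the constant must depend on this parameter.

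The proof is short for two reasons. First, we do not follow the branches of the line search. The decrease depends only on the slope of $f$ along the direction and on the existence of one rejected stepsize, so a single estimate replaces Lemmas~2.7--2.9, 2.12, and~2.13 of~\cite{BGM}. Second, we do not compare the sizes of three classes of iterations, but look at blocks of $n+1$ consecutive iterations. This also removes the factor~$2$ in~\eqref{eq:printed}. Several ingredients are known, and we reprove them. Counting fixed variables comes from~\cite{BM,BGM}, the inequalities \eqref{eq:sol} and \eqref{eq:npc} come from~\cite{LR,BGM}, and Lemma~\ref{lem:cubic} is the standard estimate of~\cite{BGMST,BM}. Falling back on a cubic step when a Newton step fails a test is also a known device~\cite{CRS}.

The paper proceeds as follows. Section~\ref{sec2} states the methods and proves the bounds. Section~\ref{sec3} gives the counterexamples and examines the method without the safeguard. The last section contains conclusions and an open question.

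\section{Problem definition and complexity analysis}\label{sec2}

We wish to minimize a twice continuously differentiable $f:\mathbb{R}^n\to\mathbb{R}$ over the box $\Omega=\{x:\ell\le x\le u\}$, where $\ell_i<u_i$ for all $i$. We use the following assumptions.

\begin{mdframed}
\textbf{A1.} The gradient of $f$ has Lipschitz constant $L_g>0$.\\
\textbf{A2.} $f\ge f_{\mathrm{low}}$ on $\Omega$.\\
\textbf{A3.} The Hessian of $f$ has Lipschitz constant $L_H>0$.
\end{mdframed}

Variable $i$ is \emph{free} at $x\in\Omega$ if $\ell_i<x_i<u_i$, and \emph{fixed} otherwise. The face $\F(x)$ consists of the points of $\Omega$ that have the same free variables as $x$ and agree with $x$ in the fixed ones. Its closure is $\overline{\F}(x)$, and $\partial\F(x)=\overline{\F}(x)\setminus\F(x)$. With $P_\Omega$ the projection onto $\Omega$, let $\gO f(x)=x-P_\Omega(x-\nabla f(x))$, and let $\gO^If(x)$ be this vector with its fixed components set to zero. We write $T(\epsilon)\le\infty$ for the first $k$ such that $\|\gO f(x^k)\|\le\epsilon$.

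At the current iterate $x=x^k$, we denote by $g$ and $H$ the gradient and Hessian of $f$ in the free variables, and we pad vectors with zeros where needed. Thus $\|g\|\ge\|\gO^If(x)\|$ and $\|H\|\le L_g$. For a direction $d$, let
\[
\delta=-\ip{\nabla f(x)}{d},\qquad t_{\max}=\sup\{t\ge0:x+td\in\Omega\}.
\]
A stepsize $t>0$ is \emph{acceptable} if it satisfies the Armijo condition $f(x)-f(x+td)\ge\rho t\delta$.

\subsection{Method that leaves faces by cubic regularization}\label{sec21}

Algorithms A, B, and C below restate Algorithms 4, 5, and 6 of~\cite{BGM}. Each iteration returns a point $x^{k+1}$ and a label $\sigma=\sigma_{k+1}\in\{0,1,2\}$. The quantities $\eta_k$ and $M_k$ keep their values unless an update is indicated.

\begin{mdframed}
\textbf{Algorithm A.} Active-set method

\smallskip\noindent\textbf{Step 0.} Choose $x^0\in\Omega$, $\epsilon,M,\alpha,\gamma>0$, $\theta,\tau\in(0,1]$, $0<\eta\le\eta_0\le1$, $\rho\in(0,1/2)$, $m\in\mathbb{N}$, and $a_1\ge1>a_2>0$. Start with $M_0=M$, $\sigma_0=0$, and $k=0$.

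\smallskip\noindent\textbf{Step 1.} Terminate if $\|\gO f(x^k)\|\le\epsilon$.

\smallskip\noindent\textbf{Step 2.} If $\sigma_k\ne1$ and $\|\gO^If(x^k)\|\ge\theta\|\gO f(x^k)\|$, perform an \emph{inner} iteration (Algorithm~B). Otherwise, perform a \emph{leaving} iteration (Algorithm~C). Increase $k$ by one and repeat from Step~1.
\end{mdframed}

In particular, $\|g\|>\theta\epsilon$ in every inner iteration. Such an iteration applies MINRES \cite[Alg.~1]{LR} to $Hs=-g$ with tolerance $\eta_k$. By the standing assumption of~\cite{BGM}, the output $s$ and its residual $r=-g-Hs$ are of one of two types:
\begin{align*}
\text{SOL:}&\quad \ip{Hs}{s}\le-\ip{g}{s}\quad\text{and}\quad\|Hr\|\le\eta_k\|Hs\|;\\
\text{NPC:}&\quad \ip{Hr}{r}\le0\quad\text{and}\quad\ip{g}{r}=-\|r\|^2.
\end{align*}
Below, to \emph{exit through} $z$ means to choose, with at most $m$ oracle calls, a point $x^{k+1}\in\partial\F(x)$ with $f(x^{k+1})\le f(z)$, and to return it with $\sigma=2$.\footnote{Step 6.2 of \cite[Alg.~5]{BGM} caps $t_{\max}$ at one, apparently by a misprint. With the cap, our Step~6 exits whenever the doubled step is infeasible. All our results hold under either reading.}

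\begin{mdframed}
\textbf{Algorithm B.} Inner iteration (Newton-MR)

\smallskip\noindent\textbf{Step 1.} Call MINRES. Take $d=s$ for type SOL and $d=r$ for type NPC. Set $\Flag=0$ if
\begin{align*}
\text{SOL:}&\quad \ip{Hs}{s}\ge\eta_k\|s\|^2\quad\text{and}\quad\ip{Hr}{r}\ge\eta_k\|r\|^2;\\
\text{NPC:}&\quad \|Hr\|>\eta_k\|Hs\|.
\end{align*}
Otherwise, set $\Flag=1$ and $\eta_{k+1}=\max\{\tau\eta_k,\eta\}$, and correct $d$ as follows: shorten it, if needed, to length $a_1\|g\|$, and then move it along the segment toward $-g$ until $\delta\ge a_2\|g\|^2$.

\smallskip\noindent\textbf{Step 2.} If $x+d\in\F(x)$, set $t_0=1$. Otherwise, try $z=P_\Omega(x+d)$ and then $z=x+t_{\max}d$, and exit through the first one with $f(z)\le f(x)$. If both fail, set $t_0=t_{\max}$.

\smallskip\noindent\textbf{Step 3.} Let $t$ be the first acceptable stepsize among $t_0,t_0/2,t_0/4,\dots$

\smallskip\noindent\textbf{Step 4.} If $t<t_0$, return $x+td$ with $\sigma=\Flag$.

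\smallskip\noindent\textbf{Step 5.} If $\Flag=1$, choose, with at most $m$ oracle calls, a point of $\overline{\F}(x)$ with value at most $f(x+td)$. Return it with $\sigma=2$ if it lies in $\partial\F(x)$, and with $\sigma=1$ if not.

\smallskip\noindent\textbf{Step 6.} While $2t\le t_{\max}$ and $2t$ is acceptable, double $t$. Then, if $2t>t_{\max}$ and $f(x+t_{\max}d)\le f(x)$, exit through $x+t_{\max}d$. Otherwise, return $x+td$ with $\sigma=0$.
\end{mdframed}

\begin{mdframed}
\textbf{Algorithm C.} Leaving iteration (cubic regularization)

\smallskip\noindent\textbf{Step 1.} For $\omega=M_k,2M_k,4M_k,\dots$, form the model
\[
\varphi(x+p)=\ip{\nabla f(x)}{p}+\tfrac12\ip{\nabla^2f(x)p}{p}+\omega\|p\|^3
\]
and find $x+p\in\Omega$ with $\varphi(x+p)\le0$ and $\|\gO\varphi(x+p)\|\le\gamma\|p\|^2$. Accept the first $\omega$ for which $f(x)-f(x+p)\ge\alpha\|p\|^3$.

\smallskip\noindent\textbf{Step 2.} Set $M_{k+1}=\max\{\omega/2,M\}$ and return $x+p$ with $\sigma=0$.
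\end{mdframed}

An inner iteration is \emph{short} if it has type SOL, returns $x+td$ at the end of Step~6, and satisfies
\begin{equation}\label{eq:short}
f(x^k)-f(x^{k+1})<\alpha(\epsilon/\gamma)^{3/2}.
\end{equation}
The correction we propose keeps the computed point and changes only its label.

\begin{mdframed}
\textbf{Safeguard.} A short iteration returns $\sigma=1$ instead of $\sigma=0$.
\end{mdframed}

Let $\bar M=\max\{M,2(L_H+\alpha)\}$, and define
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa=\min\Biggl\{&\frac{\rho}{2}\sqrt{\frac{6(1-\rho)}{L_H}}\Bigl(\frac{\theta}{1+L_g/\eta}\Bigr)^{3/2},\
\frac{\rho}{2}\sqrt{\frac{3(1-2\rho)}{L_H}}\Bigl(\frac{\theta\eta}{2L_g}\Bigr)^{3/2},\\
&\frac{\alpha}{(L_H+3\bar M+\gamma)^{3/2}}\Biggr\}.
\end{split}
\end{equation}
The constant $\kappa_2$ in~\eqref{eq:printed} is this expression with $2(L_H+\alpha)$ in place of $\bar M$. Hence $\kappa=\kappa_2$ whenever $M\le2(L_H+\alpha)$. For larger $M$, see Remark~\ref{rem:M}.

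The three lemmas below hold with or without the safeguard. The first says that the label $\sigma=0$ occurs regularly.

\begin{lemma}\label{lem:count}
Among any $n+1$ consecutive iterations, at least one returns $\sigma=0$. This remains true if some inner iterations are first deleted from the list of iterations.
\end{lemma}

\begin{proof}
Suppose that none does. Then there is no leaving iteration from the first of them to the last. So no variable becomes free, and none of the first $n$ returns $\sigma=1$. Each of these $n$ therefore returns $\sigma=2$ and fixes a variable. The last iteration then starts with no free variable, so $\gO^If=0$ and it is a leaving iteration, a contradiction.
\end{proof}

Next, we record what $\Flag=0$ says about $d$. For type SOL, we have $\eta_k\|r\|^2\le\|Hr\|\|r\|\le\eta_k\|Hs\|\|r\|$, so $\|r\|\le\|Hs\|$. For type NPC, we have $\|Hs\|\le L_g\|r\|/\eta$. Since $\|g\|\le\|Hs\|+\|r\|$, it follows that
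\begin{align}
\text{SOL:}&\quad \theta\epsilon<\|g\|\le2L_g\|d\|, && \delta\ge\ip{Hd}{d}\ge\eta\|d\|^2;\label{eq:sol}\\
\text{NPC:}&\quad \theta\epsilon<\|g\|\le(1+L_g/\eta)\|d\|, && \delta=\|d\|^2.\label{eq:npc}
\end{align}
Thus $\delta>0$ for either value of $\Flag$, and no iteration increases $f$. One estimate now handles backtracking, doubling, and doubling that is stopped by the boundary.

\begin{lemma}\label{lem:inner}
Under A1 and A3, an inner iteration that returns $\sigma=0$ and is not short decreases $f$ by at least $\kappa\epsilon^{3/2}$.
\end{lemma}

\begin{proof}
For type SOL at Step~6, this holds because \eqref{eq:short} fails and $\kappa\le\alpha\gamma^{-3/2}$. In the remaining cases, $\Flag=0$, the returned stepsize $t$ is acceptable, and $\bar t=\min\{2t,t_{\max}\}$ is not. By Taylor's theorem and A3,
\[
(1-\rho)\delta<\frac{\bar t}{2}\ip{Hd}{d}+\frac{L_H}{6}\,\bar t^{\,2}\|d\|^3 .
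\]
For type NPC, the first term on the right is at most zero. For type SOL it is at most $\delta/2$, by~\eqref{eq:sol} and because $\bar t\le1$ at Step~4. Hence $\bar t^{\,2}>c\,\delta/(L_H\|d\|^3)$, with $c=6(1-\rho)$ and $c=3(1-2\rho)$, respectively. The decrease is therefore at least
\[
\rho t\delta\ge\frac{\rho}{2}\,\bar t\,\delta\ge\frac{\rho}{2}\sqrt{\frac{c}{L_H}}\left(\frac{\delta}{\|d\|}\right)^{3/2}.
\]
By \eqref{eq:npc} and \eqref{eq:sol}, the slope $\delta/\|d\|$ is at least $\theta\epsilon/(1+L_g/\eta)$ and $\theta\eta\epsilon/(2L_g)$, respectively. This gives the first two entries of~\eqref{eq:kappa}.
\end{proof}

For a leaving iteration, the decrease is controlled by $\gO f$ at the new point.

\begin{lemma}\label{lem:cubic}
Under A3, every $\omega$ tried by Algorithm~C is at most $\bar M$. A leaving iteration with $\|\gO f(x^{k+1})\|>\epsilon$ decreases $f$ by at least $\kappa\epsilon^{3/2}$.
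\end{lemma}

\begin{proof}
By A3 and $\varphi(x+p)\le0$, we have $f(x)-f(x+p)\ge(\omega-L_H)\|p\|^3$. So any $\omega\ge L_H+\alpha$ is accepted. Each value tried is $M$, half of an earlier value, or twice a rejected value, and thus $\omega\le\bar M$ by induction. Since $P_\Omega$ is nonexpansive,
\[
\|\gO f(x+p)\|\le\|\gO\varphi(x+p)\|+\|\nabla f(x+p)-\nabla\varphi(x+p)\|\le(\gamma+L_H+3\bar M)\|p\|^2 .
\]
The decrease is at least $\alpha\|p\|^3$, which gives the third entry of~\eqref{eq:kappa}.
\end{proof}

We can now prove the corrected form of \cite[Thm.~2.15]{BGM}.

\begin{theorem}\label{thm:main}
Under A1--A3, Algorithm~A with the safeguard satisfies
\begin{equation}\label{eq:main}
T(\epsilon)\le(n+1)+(n+1)\,\Delta\,\kappa^{-1}\epsilon^{-3/2}.
\end{equation}
Without the safeguard, the same bound holds for the number of iterations that are not short.
\end{theorem}

\begin{proof}
List the iterations, deleting the short ones if the safeguard is not used. In both cases, no listed iteration with $\sigma=0$ is short. Suppose that the list has at least $N\ge1$ entries. By Lemma~\ref{lem:count}, at least $\lfloor(N-1)/(n+1)\rfloor\ge N/(n+1)-1$ of the first $N-1$ entries return $\sigma=0$. The method does not terminate after any of these, so each decreases $f$ by at least $\kappa\epsilon^{3/2}$, by Lemmas~\ref{lem:inner} and~\ref{lem:cubic}. As $f$ never increases, $(N/(n+1)-1)\kappa\epsilon^{3/2}\le\Delta$.
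\end{proof}

\begin{remark}[Oracle calls]\label{rem:oracle}
By A1, every unacceptable stepsize $\bar t$ satisfies
\begin{equation}\label{eq:armijo}
\bar t>2(1-\rho)\delta/(L_g\|d\|^2).
\end{equation}
A corrected direction has $\delta\ge a_2\|g\|^2$ and, by convexity of the norm, $\|d\|\le a_1\|g\|$. Together with \eqref{eq:sol} and \eqref{eq:npc}, this gives $\delta/\|d\|^2\ge\min\{\eta,a_2/a_1^2\}$ in all cases. So Step~3 of Algorithm~B makes $\bigO(1)$ evaluations. Step~6 starts from $t=1$, since the choice $t_0=t_{\max}$ in Step~2 is unacceptable. It maintains $\rho t\delta\le\Delta$, and $\delta$ is at least a constant times $\epsilon^2$ by \eqref{eq:sol} and \eqref{eq:npc}. It therefore doubles $t$ only $\bigO(|\log_2(\epsilon)|)$ times. Algorithm~C tries at most $1+\log_2(\bar M/M)$ values of $\omega$, and the rest of an iteration takes $m+\bigO(1)$ calls. Hence the safeguarded method makes $\bigO(n|\log_2(\epsilon)|\epsilon^{-3/2})$ oracle calls.
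\end{remark}

\subsection{Method that leaves faces by spectral projected gradients}\label{sec22}

The same counting applies to the other method of~\cite{BGM}, given there as Algorithms~1--3. That method is Algorithm~A with two changes. An inner iteration always corrects the MINRES direction and follows Steps~2--5 with $\Flag=1$, but we now label the outputs of Steps~4 and~5 with $\sigma=0$. A leaving iteration is a spectral projected gradient (SPG) step~\cite{SPG}. It takes $d=P_\Omega(x-\nabla f(x)/\lambda)-x$, where $0<\lambda_{\min}\le\lambda\le\lambda_{\max}$, and returns $x+td$ with $\sigma=0$ for the first acceptable $t$ among $1,1/2,1/4,\dots$ Lemma~\ref{lem:count} holds with the same proof.

\begin{theorem}\label{thm:spg}
Under A1 and A2, this method satisfies $T(\epsilon)\le(n+1)\Delta\,\hat\kappa^{-1}\epsilon^{-2}$, where
\[
\hat\kappa=\rho\min\left\{a_2\theta^2,\ \frac{1-\rho}{L_g}\Bigl(\frac{\theta a_2}{a_1}\Bigr)^2,\ \frac{1}{\lambda_{\max}},\ \frac{1-\rho}{L_g}\lambda_{\min}^2\right\}.
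\]
\end{theorem}

\begin{proof}
In an iteration with $\sigma=0$, either $t=1$ or $2t$ is unacceptable. By~\eqref{eq:armijo}, the decrease is at least $\rho\min\{\delta,(1-\rho)(\delta/\|d\|)^2/L_g\}$. In an inner iteration, $\delta\ge a_2\theta^2\epsilon^2$ and $\delta/\|d\|\ge\theta\epsilon a_2/a_1$. In a leaving iteration, let $b_i$ be the distance from $x_i$ to the bound toward which $-\partial_if(x)$ points. Then
\[
|d_i|=\min\{|\partial_if(x)|/\lambda,b_i\},\qquad |[\gO f(x)]_i|=\min\{|\partial_if(x)|,b_i\},
\]
and $\delta=\sum_i|\partial_if(x)||d_i|$. So $\delta\ge\min\{1,1/\lambda\}\epsilon^2$ and $\delta/\|d\|\ge\lambda\|d\|\ge\min\{\lambda,1\}\epsilon$. In both cases the decrease is at least $\hat\kappa\epsilon^2$.

Let $N\le T(\epsilon)$ be a positive integer. The first $N-1$ iterations include at least $N/(n+1)-1$ such decreases, and an SPG step from $x^{N-1}$ would give one more. Thus $N\hat\kappa\epsilon^2/(n+1)\le\Delta$.
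\end{proof}

\begin{remark}
By~\eqref{eq:armijo}, each iteration makes $\bigO(1)$ oracle calls, so the total is $\bigO(n\epsilon^{-2})$. The constant $\kappa_1$ of \cite[Thm.~2.5]{BGM} has $\frac{1-2\rho}{8L_g}\min\{\lambda_{\min},\lambda_{\min}/\lambda_{\max}\}^2$ in place of our last two entries. Hence $\hat\kappa\ge\kappa_1$ when $\lambda_{\min}\le8L_g$; the experiments in~\cite{BGM} use $\lambda_{\min}=10^{-16}$. For larger $\lambda_{\min}$ we obtain the same order, but do not claim the constant $\kappa_1$.
\end{remark}

\section{The method without the safeguard}\label{sec3}

In this section we return to Algorithms A--C and show that short iterations cannot be ignored. Nothing here is used in Section~\ref{sec2}.

\subsection{Failure of the stated inequality}

The first example is the classical zigzag of gradient-type methods~\cite{Akaike}. It involves none of the choices that the algorithm leaves open.

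\begin{proposition}\label{prop:quad}
For every choice of the parameters other than $\epsilon$ and $x^0$, there is a convex quadratic on $[-1,1]^2$ with the following property. For all small $\epsilon$ and a suitable $x^0$, Algorithm~A without the safeguard violates~\eqref{eq:printed}.
\end{proposition}

\begin{proof}
Fix $0<\beta<\min\{\eta_0/2,\sqrt\rho\}$ and let $q(v)=(1-\beta)v_1^2+(1+\beta)v_2^2$. Assumptions A1--A3 hold with $L_g=3$, $L_H=1$, and $f_{\mathrm{low}}=0$. Call $w\ne0$ \emph{balanced} if $(1-\beta)w_1^2=(1+\beta)w_2^2$. For such $w$ and $H=\nabla^2q$,
\[
\ip{Hw}{w}=2(1-\beta^2)\|w\|^2,\qquad\|Hw\|^2=4(1-\beta^2)\|w\|^2 .
\]
Let $v$ be so close to the origin that the bounds play no role, and suppose that $g=\nabla q(v)$ is balanced. The first MINRES iterate minimizes $\|Hs+g\|$ over the multiples of $g$. It is $s=-g/2$, with residual $r=-\beta(g_1,-g_2)$. Both vectors are balanced. Hence $\|Hr\|=2\beta\|Hs\|<\eta_0\|Hs\|$, and $g$, $s$, and $r$ all have Rayleigh quotient $2(1-\beta^2)>1\ge\eta_0$. So MINRES returns $s$ with type SOL, and $\Flag=0$. Moreover, $\delta=\|g\|^2/2$ and
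\[
q(v)-q(v+ts)=t\delta\,\bigl(1-t(1-\beta^2)/2\bigr).
\]
Thus $t=1$ is acceptable, whereas $t=2$ is not, because $\beta^2<\rho$. Step~6 returns $v+s=\beta(v_1,-v_2)$ with $\sigma=0$. The new gradient is $-r$, which is balanced and has norm $\beta\|g\|$, so the argument repeats.

Start from a point $v^0$ whose gradient is balanced and has norm $\epsilon^{3/4}$. Then $\Delta=q(v^0)\le\epsilon^{3/2}/2$, so the right-hand side of~\eqref{eq:printed} is at most $3+3/\kappa_2$. But $T(\epsilon)=\lceil\log(\epsilon)/(4\log\beta)\rceil$, which tends to infinity as $\epsilon\to0$.
\end{proof}

Each of these steps decreases $q$ by at most $\|g\|^2/2$. This contradicts the decrease of order $\|g\|^{3/2}$ stated in \cite[Lemma~2.12]{BGM}.

\begin{remark}\label{rem:M}
Even with the safeguard, no constant independent of $M$ can replace $\kappa$ in~\eqref{eq:main}. Fix $\epsilon$ in this example and let $M\to\infty$. By convexity, $\varphi(x+p)\le0$ implies $M\|p\|^2\le\|g\|$, so the cubic steps tend to zero. The MINRES, $\Flag$, and Armijo tests above are all decided by strict inequalities. By continuity, for large $M$ the safeguarded method performs at least as many inner iterations as were counted above.
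\end{remark}

\subsection{Failure of the stated order}

The zigzag can be made to recur, by using the freedom that the method allows in the cubic subproblem and in the choice of a boundary point.

\begin{proposition}\label{prop:order}
Let $\theta=1/2$, $M=\alpha=1$, $\gamma=6$, and $m\ge1$. For all small $\epsilon$, there is a problem with $n=4$, $L_g=3$, $L_H=1$, and $\Delta=\bigO(1)$ on which some execution of Algorithm~A without the safeguard takes at least $c\,|\log_2(\epsilon)|\epsilon^{-3/2}$ iterations, where $c>0$ does not depend on $\epsilon$.
\end{proposition}

\begin{proof}
With $q$ and $v^0$ as above, let
\begin{gather*}
f(v,y,z)=q(v)-2\epsilon(y+y^2)-\epsilon^{3/2}(z-\sin z),\\
\Omega=[-1,1]^2\times[0,\sqrt\epsilon+2\epsilon]\times[-1,\epsilon^{-3/2}].
\end{gather*}
The constants are as stated. (If a lower bound on all of $\mathbb{R}^4$ is wanted, multiply the last two terms by $\chi(y)$ and $\chi(\epsilon^{3/2}z)$, where $\chi$ is a fixed smooth function with compact support that equals one on $[-2,2]$.) Starting from $(v^0,0,z)$ with $z\in2\pi\mathbb{Z}$, the following round is a valid execution.

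First, $\gO f=(\nabla q(v),-2\epsilon,0)$, so $v$ follows the zigzag until $\|\nabla q(v)\|<2\epsilon/\sqrt3$. The number of these iterations is at least a constant times $|\log_2(\epsilon)|$.

Next, Algorithm~C is called with $\omega=1$. Take $p=(-v,\sqrt\epsilon,0)$, so that $\|p\|^2=\epsilon+\bigO(\epsilon^2)$. The function $f$ is quadratic along $p$, and
\[
f(x)-f(x+p)\ge2\epsilon^{3/2}\ge\|p\|^3,\qquad
\|\nabla\varphi(x+p)\|\le2\epsilon+4\epsilon^{3/2}+3\|p\|^2\le6\|p\|^2.
\]
So $p$ meets both conditions on the model and is accepted, and $M_{k+1}=1$.

Finally, the new point $(0,\sqrt\epsilon,z)$ is interior and has $\|\gO f\|=2\epsilon$ and $\ip{Hg}{g}<0$. MINRES returns type NPC with $s=0$, and $\Flag=0$. The step $d=(0,2\epsilon+4\epsilon^{3/2},0)$ leaves $\Omega$, and Step~2 exits through $P_\Omega(x+d)$, whose value is $-(z+2+o(1))\epsilon^{3/2}$. The boundary point $(v^0,0,z+2\pi)$ has value at most $-(z+2\pi-1/2)\epsilon^{3/2}$, so it may be chosen as the next iterate.

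Throughout the round, $\|\gO f\|\ge2\epsilon$ and $\eta_k=\eta_0$. Starting from $z=0$, the round can be repeated at least $\epsilon^{-3/2}/(2\pi)-1$ times.
\end{proof}

\subsection{What remains of the oracle bound}

The short iterations in both examples have $t=1$. Such iterations can never cost more than a logarithmic factor.

\begin{proposition}\label{prop:unit}
Under A1--A3, Algorithm~A without the safeguard makes $\bigO\bigl((n\epsilon^{-3/2}+D)|\log_2(\epsilon)|\bigr)$ oracle calls as $\epsilon\to0$, where $D$ is the number of short iterations with $t\ge2$.
\end{proposition}

\begin{proof}
A short iteration with $t=1$ stays in its face and makes $\bigO(1)$ calls. By \eqref{eq:short} and~\eqref{eq:sol}, it has $\rho\eta\|s\|^2<\alpha(\epsilon/\gamma)^{3/2}$, and hence $\theta\epsilon<\|g\|=\bigO(\epsilon^{3/4})$. MINRES minimizes the residual norm over a subspace containing $s$, so $r\perp Hs$. Since $\|r\|\le\|Hs\|$, we get $\|r\|\le\|g\|/\sqrt2$. For small $\epsilon$, the next gradient in the face therefore has norm at most $\|r\|+L_H\|s\|^2/2\le\frac34\|g\|$. So only $\bigO(|\log_2(\epsilon)|)$ such iterations can occur in a row. By Theorem~\ref{thm:main} and Remark~\ref{rem:oracle}, there are $\bigO(n\epsilon^{-3/2})+D$ other iterations, each making $\bigO(|\log_2(\epsilon)|)$ calls.
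\end{proof}

This gives a second way to obtain the oracle bound. Suppose that only NPC directions are doubled, as in~\cite{LR,SR}, so that for type SOL Step~6 simply returns $x+d$ with $\sigma=0$. The proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:unit} apply unchanged, and now $D=0$. That variant makes $\bigO(n|\log_2(\epsilon)|\epsilon^{-3/2})$ oracle calls without the safeguard.

\section{Conclusion}\label{sec4}

The iteration bound in the main theorem of~\cite{BGM} fails for the method as printed. With one added comparison, the bound holds with half the leading term, and with the original constant whenever $M\le2(L_H+\alpha)$. Its proof needs only one counting lemma and one Taylor estimate for each kind of iteration. The announced oracle bound holds with this safeguard, and also if SOL directions are never doubled. We have neither proved nor refuted that oracle bound for the entirely unmodified method. By Proposition~\ref{prop:unit}, it would suffice to show that there are $\bigO(n\epsilon^{-3/2})$ short iterations with a doubled step.

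\end{document}
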